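# Quantifying the carbon cost of limiting charging stops in long-haul E-Truck transportation

Claude

*Autonomous unpublished manuscript*

Carbon-aware planning for electric trucks becomes easier when the number of charging stops is capped, but the cap forfeits some carbon savings. We determine how many stops are needed, in the worst case, to stay within a factor $1+\varepsilon$ of an unrestricted plan, without relaxing the deadline or the battery. We assume that all stations share a concave charging curve with an initial constant-power range, that waiting is unlimited, and that no leg between stops gains net energy. Call the usable part of that range one load. Suppose the plan charges $L$ loads and carbon intensities vary by a factor of at most $\rho$. For time-invariant intensities, we give an explicit formula for the number of stops, accurate to within $3L+3$. On long trips with $k$ stops per load, the worst-case relative excess is then $C(\rho)/k+O(1/k^2)$ for fixed $\rho$, where $C(\rho)=\max_{0\le u\le1}(1-u)\ln(1+(\rho-1)u)$. If the logarithm of the intensity can also drift by $\gamma$ per load charged, the number of stops is $\Theta(L(\ln\rho+\gamma)/\varepsilon)$ for $L\ge1$ and small $\varepsilon$. These bounds do not depend on the size of the road network or the number of stations.

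---

The emissions of an electric truck (E-Truck) depend on where and when it charges. Su, Lin and Chen [1, 2] formulated the carbon footprint optimization (CFO) problem, which chooses the path, the speeds and the charging plan under a hard deadline. Their method scales to a national highway network because it allows at most $N$ charging stops. The problem then lives on a stage-expanded graph made of $N+1$ copies of the network.

In the experiments of ref. 1, $N$ is the number of stops made by the fastest plan. The performance guarantee there compares the output with the best plan that obeys the same limit, so the effect of the limit itself is left open. It need not be small. A carbon-optimal truck tops up repeatedly as it enters a dirtier region, and buys in small portions as it leaves one.

Earlier work does not, to our knowledge, bound this effect. The approximation scheme of ref. 3 imposes no stop limit and relaxes the battery capacity. Algorithms for the gas station problem [4, 5] and its electric version [6] find the cheapest plan for a given stop limit, but do not compare it with the unrestricted optimum.

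In this paper, we ask how many stages the stage-expanded graph needs. Under the assumptions listed in the abstract, we find the following. (i) The stop count of the fastest plan can multiply the footprint by $\rho$. (ii) For time-invariant intensities, the worst-case number of stops follows a closed-form law, up to $3L+3$ stops. (iii) A bounded rate of time variation adds one term, whose coefficient we determine. (iv) For time-invariant intensities and a fixed number of stops per load, the loss grows as a root of $\rho$, and the exponent improves only with every second stop per load.

Our proofs use three known ideas. The rule of filling up before a dearer station and buying just enough before a cheaper one comes from the gas station problem [4, 7]. Geometric grids are standard for approximating trade-offs [8], as is shifting them at random [9]. Our main lower bound uses the equal-revenue curve from pricing theory (see, e.g., ref. 10). The new ingredients are a rescheduling lemma that removes stops without delaying the truck, and an accounting under which the upper and lower bounds meet.

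**Paper Outline.** Results describes the approach and the findings, and Discussion considers their use. Methods gives the model and the formal statements. All proofs are in the Supplementary Information at the end.

## Results

### A charging plan can be rescheduled without losing time

We measure energy in *loads*. One load is the energy between the battery reserve and the level at which charging power starts to fall. For the truck simulated in ref. 1, this is the range from 5% to 80%, or 750 kWh.

Take any feasible plan, and index the energy it charges by $x\in[0,L]$. We show that each of its stops can supply a whole window of this axis, at least one load long. Any order-preserving redistribution of energy within these windows meets the original deadline. Moreover, the moment at which a given stop supplies a given $x$ does not depend on the redistribution. Path planning, speed planning and the deadline thus drop out, and what remains is to cover an interval cheaply with few windows.

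### The stop count of the fastest plan can forfeit a factor $\rho$

Consider a single road that consumes $L+1$ loads, with $L$ an integer. The usable battery holds one load and starts full. Stations of intensity $\rho$ stand at positions $1,2,\dots,L$, and stations of intensity $1$ stand at $\frac12,\frac32,\dots,L+\frac12$.

If each stop has a time overhead, the fastest plan makes $L$ stops. Every plan with $L$ stops must use exactly the dirty stations. With one more stop, the truck can use only the clean ones.

### The number of stops follows a closed-form law

Let $N^*$ be the worst-case number of stops needed to come within a factor $1+\varepsilon$ of a plan that charges $L$ loads. Define $y>0$ by

$$\Psi(y):=\frac{e^y-1}{y}=1+\varepsilon, \tag{1}$$

so that $y\approx2\varepsilon$ for small $\varepsilon$. Also define

$$K=\max_{q\in\mathbb Z,\ 0\le q<L}(q+1)\Lambda_q,\qquad \Lambda_q=\ln\!\Big(1+(\rho-1)\big(1-\tfrac qL\big)\Big). \tag{2}$$

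For time-invariant intensities and all $L>0$, $\rho>1$ and $\varepsilon>0$, we prove

$$\frac{2K}{y}\ \le\ N^*\ \le\ \frac{2K}{y}+3L+3. \tag{3}$$

On long trips, $K/L$ tends to

$$C(\rho)=\max_{0\le u\le 1}\,(1-u)\ln\big(1+(\rho-1)u\big). \tag{4}$$

With $k>3$ stops per load, the worst-case factor on long trips therefore lies between $\Psi(2C(\rho)/k)$ and $\Psi(2C(\rho)/(k-3))$. For fixed $\rho$, both equal $1+C(\rho)/k+O(1/k^2)$. Table 1 gives numerical values.

**Table 1 | Stops per load needed on long trips with time-invariant intensities**

| $\rho$ | $C(\rho)$ | $\varepsilon=10\%$ | $\varepsilon=5\%$ | $\varepsilon=1\%$ |
|---|---|---|---|---|
| 2 | 0.204 | 2.2 | 4.2 | 20.6 |
| 5 | 0.573 | 6.1 | 11.8 | 57.7 |
| 10 | 0.925 | 9.9 | 19.1 | 93.1 |

Entries are $2C(\rho)/y$, rounded. The worst-case requirement exceeds $2C(\rho)/y$ by at most 3.

The maximum in (4) reflects a trade-off. Many stops are needed when the intensity of the charged energy climbs and descends often. However, between a descent and the next climb, a cheapest plan takes at least a full load at a single stop, and nothing is lost on that load. In the worst case, a fraction $1-u$ of the energy is charged in this way.

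### Time variation adds one term

Suppose that the logarithm of a station's intensity changes by at most $\gamma$ per load charged. When $y\le\ln\rho$, we prove

$$\frac{\max\{2K,\ \gamma L\}}{y}\ \le\ N^*\ \le\ \frac{2\lceil L\rceil\ln\rho+\gamma L}{y}+2\lceil L\rceil+1. \tag{5}$$

The coefficient of $\gamma$ is the same on both sides. Time variation enters only through its rate relative to the charging speed. The duration of the trip plays no further role.

### With few stops, gains come in pairs

Fix an integer $j\ge1$ and allow $k$ stops per load, where $2j<k<2j+2$. For time-invariant intensities on long trips, the worst-case factor grows as $\rho^{1/j}$, up to constants depending on $k$. Three stops per load can thus lose a factor proportional to $\rho$, five a factor proportional to $\sqrt\rho$, and seven a factor proportional to $\rho^{1/3}$.

## Discussion

Our bounds supply the missing link between the stage-limited problem and the unrestricted one. Given an upper bound on the energy that an optimal plan charges, (3) or (5) gives a value of $N$ for which the stage-expanded graph contains a $(1+\varepsilon)$-optimal plan. This value does not grow as stations are added, which supports the design of ref. 1. It can, however, be much larger than the stop count of the fastest plan.

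The bounds are worst-case statements. Our lower-bound instances have closely spaced stations and either a loose deadline or no overhead per stop. They do not show that comparable losses occur on the U.S. highway network. The single-road example does suggest checking a few larger values of $N$ in practice.

## Methods

### System model

We follow ref. 1. An E-Truck with battery capacity $B$ travels through a directed road network from an origin to a destination. A *plan* consists of legs separated by stops at charging stations. Each leg is a walk with a travel time for every road segment, and these choices determine its net energy consumption. At each stop, the truck waits at least $w\ge0$ and then charges.

A plan is *feasible* if it meets the deadline $T$ and satisfies the following condition at the end of every leg. The state of charge (SoC) lies in $[\alpha B,B]$ and is at most the SoC at the start of the leg minus the leg's consumption. Here $\alpha B$ is the reserve.

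Energy charged at station $v$ at time $t$ emits $\pi_v(t)/\eta$ per unit, where $\eta$ is the charging efficiency. The *footprint* of a plan is the total of these emissions. Ref. 1 adds a nonnegative term for the initial battery, which depends only on the final SoC. Our construction preserves the final SoC, so our upper bounds also hold with that term included.

We make four assumptions.

- **(A1)** All stations share a concave charging curve $\Phi$, where $\Phi(t)$ is the SoC reached from empty in time $t$. The power is at least $P_{\min}>0$ until the battery is full. It is constant up to SoC $\alpha B+b\le B$, where $b>0$ is one *load*.
- **(A2)** Waiting time has no upper limit, and a stop may last long enough for a full charge.
- **(A3)** We consider plans in which every leg between two stops has nonnegative net consumption. For $\alpha>0$, this follows from condition (10) of ref. 1 on regenerative braking.
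- **(A4)** For some $\pi_{\min}>0$, $\rho>1$ and $\kappa\ge0$, every $\pi_v$ takes values in $[\pi_{\min},\rho\pi_{\min}]$, and $\ln\pi_v$ is $\kappa$-Lipschitz on $\mathbb R$.

We set $\gamma=\kappa b/P_{\min}$, so $\gamma=0$ means time-invariant intensities. We choose units in which $b=\pi_{\min}=1$ and omit the common factor $1/\eta$.

Formally, $N^*=N^*(L,\rho,\gamma,\varepsilon)$ is the least $N$ with the following property. In every instance satisfying (A1)–(A4), every feasible plan that charges $L$ loads can be replaced by a feasible plan with at most $N$ stops and at most $1+\varepsilon$ times its footprint. The replacement may use any path and any speeds.

### A window based problem formulation

Consider windows $I_i=[l_i,r_i]$ with continuous prices $p_i:I_i\to[1,\rho]$, for $i=1,\dots,M$. A *split* is a sequence $0=X_0\le X_1\le\dots\le X_M=L$ such that $[X_{i-1},X_i]\subseteq I_i$ whenever $X_{i-1}<X_i$. Such a stop $i$ is *active*, and $[X_{i-1},X_i)$ is its *session*. We write $p(x)=p_i(x)$ on this session. The *cost* of the split is $\int_0^Lp(x)\,dx$.

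**Lemma 1.** *Let $\mathcal P$ be a feasible plan with $M$ stops that charges $L$ loads. Under (A1)–(A4), there are windows and prices with the following properties.*

*(i) The sequences $l_i$ and $r_i$ are nondecreasing, $r_i-l_i\ge1$, and $\ln p_i$ is $\gamma$-Lipschitz.*

*(ii) Some split has cost equal to the footprint of $\mathcal P$.*

*(iii) Every split is realized by a feasible plan that stops only at its active stops and whose footprint equals its cost. This plan has the same roads, speeds and final SoC as $\mathcal P$, and arrives no later.*

The splits form a compact set and the cost is continuous, so a cheapest split exists. Fix one, delete its inactive stops, and renumber. We call an interior breakpoint $X_i$ a *rise* if $p_i(X_i)<p_{i+1}(X_i)$, and a *fall* if $p_i(X_i)>p_{i+1}(X_i)$. The next lemma is the refuelling rule of refs. 4 and 7 in our setting.

**Lemma 2.** *In a cheapest split, $X_i=r_i$ at every rise, and $X_i=l_{i+1}$ at every fall.*

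### A thinning procedure with performance guarantees

Box 1 reduces the number of active stops inside chosen blocks of $[0,L]$.

> **BOX 1. Thinning a cheapest split**
>
> **Input:** a cheapest split; $n$ intervals (*blocks*) in $[0,L]$ with disjoint interiors and lengths at most 1; numbers $z\ge0$ and $y>0$.
>
> 1. Cut each block $[x_0,x_1]$ into an *early part*, served by stops with $l_i\le x_0$, and a possibly empty *late part*, served by the other stops. Treat the parts as open intervals.
> 2. Put $h(x)=\gamma x+\ln(p(x)+z)$ on early parts and $h(x)=\gamma x-\ln(p(x)+z)$ on late parts. Let $S$ be the sum of the increases of $h$ over all parts.
> 3. Add a constant to $h$ on each part, so that the first part starts at 0 and each later part starts at the value where the previous one ends. Call the result $H$.
> 4. Draw $\theta$ uniformly from $[0,y)$. Cut each part into maximal intervals (*cells*) on which $\lfloor (H-\theta)/y\rfloor$ is constant. Ignore cells of length zero.
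> 5. Give each cell of an early part to the last stop serving it. Give each cell of a late part to the first stop serving it.

**Lemma 3.** *Box 1 produces a split and uses at most $2n+\lceil S/y\rceil$ cells. For some $\theta$, the cost increases by at most*

$$(\Psi(y)-1)\int_{\rm blocks}(p(x)+z)\,dx .$$

Two choices of the blocks and of $z$ give our upper bounds. From now on, $y$ and $K$ are given by (1) and (2).

**Theorem 1.** *Assume (A1)–(A4), and let $\mathcal P$ be a feasible plan that charges $L>0$ loads. For every $\varepsilon>0$, there is a feasible plan with the same roads, speeds, charged energy and final SoC, and with at most $1+\varepsilon$ times the footprint. It uses a subset of the stops of $\mathcal P$, which can be chosen of size at most*

*(a) $(2\lceil L\rceil\ln\rho+\gamma L)/y+2\lceil L\rceil+1$ in general;*

*(b) $2K/y+3L+3$ if $\gamma=0$.*

Intensities that reach zero violate (A4), but they can be handled by a shift.

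**Corollary 1.** *Assume (A1)–(A3). Suppose the intensities lie in $[0,\pi_{\max}]$ and are $\kappa'$-Lipschitz, and the energy charged by $\mathcal P$ has average intensity $\bar\pi>0$. Then Theorem 1 holds with $\rho=1+\pi_{\max}/\bar\pi$, with $\kappa=\kappa'/\bar\pi$, and with footprint factor $1+2\varepsilon$.*

### Matching lower bounds

Our lower bounds need only a single road, a fixed speed and constant charging power.

**Theorem 2.** *For all $L>0$, $\rho>1$, $\gamma\ge0$ and $\varepsilon>0$:*

*(a) $N^*\ge 2K/y$;*

*(b) $N^*\ge\gamma L/y$, provided that $y\le\ln\rho$.*

**Corollary 2.** *Inequality (3) holds when $\gamma=0$, and (5) holds when $y\le\ln\rho$. Moreover, $LC(\rho)\le K\le LC(\rho)+\ln\rho$. If $L\ge1$ and $\varepsilon\le\min\{1,\frac12\ln\rho\}$, then*

$$N^*=\Theta\big(L(\ln\rho+\gamma)/\varepsilon\big),$$

*with absolute implied constants.*

The last theorem treats a fixed number of stops per load.

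**Theorem 3.** *Assume (A1)–(A4) with $\gamma=0$, and let $j\ge1$ be an integer.*

*(a) Every feasible plan that charges $L$ loads can be replaced by a feasible plan with at most $2j\lceil L\rceil$ stops and at most $\rho^{1/j}$ times the footprint.*

*(b) For every $k\in(0,2j+2)$, there is $c=c(j,k)>0$ with the following property. For every $\rho>1$, there are instances and feasible plans $\mathcal P$, with $L$ arbitrarily large, such that every feasible plan with at most $kL$ stops has at least $1+c(\rho^{1/j}-1)$ times the footprint of $\mathcal P$.*

### Discussion on model limitation

**Chargers and driving rules.** Lemma 1 uses the common charging curve and its constant-power range. We do not treat stations with different curves, time-dependent traffic, or work and rest regulations. As in the formulation of ref. 1, the SoC is checked at the ends of legs.

**Computation.** Theorem 1 shows that a good plan with few stops exists. Finding the best such plan in a network remains NP-hard [1, 3].

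**Remaining gaps.** We have not determined the additive term in (3) exactly. When $\gamma$ and $\ln\rho$ are comparable, (5) determines $N^*$ only up to a constant factor.

## References

1. Su, J., Lin, Q. & Chen, M. Optimizing carbon footprint in long-haul heavy-duty E-Truck transportation. *Nat. Commun.* https://doi.org/10.1038/s41467-025-64792-2 (2025).
2. Su, J., Lin, Q. & Chen, M. Follow the sun and go with the wind: carbon footprint optimized timely e-truck transportation. In *Proc. 14th ACM International Conference on Future Energy Systems* 159–171 (2023).
3. Su, J., Lin, Q., Chen, M. & Zeng, H. Minimizing carbon footprint for timely e-truck transportation: hardness and approximation algorithm. In *Proc. 62nd IEEE Conference on Decision and Control* (2023). arXiv:2308.09866.
4. Khuller, S., Malekian, A. & Mestre, J. To fill or not to fill: the gas station problem. *ACM Trans. Algorithms* **7**, 36 (2011).
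5. Papadopoulos, K. & Christofides, D. A fast algorithm for the gas station problem. arXiv:1706.00195 (2017).
6. Dorfman, D., Kaplan, H., Tarjan, R. E., Thorup, M. & Zwick, U. Minimum-cost paths for electric cars. arXiv:2403.16936 (2024).
7. Lin, S.-H., Gertsch, N. & Russell, J. R. A linear-time algorithm for finding optimal vehicle refueling policies. *Oper. Res. Lett.* **35**, 290–296 (2007).
8. Papadimitriou, C. H. & Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. In *Proc. 41st IEEE Symposium on Foundations of Computer Science* 86–92 (2000).
9. Goemans, M. & Kleinberg, J. An improved approximation ratio for the minimum latency problem. *Math. Program.* **82**, 111–124 (1998).
10. Hart, S. & Nisan, N. Approximate revenue maximization with multiple items. *J. Econ. Theory* **172**, 313–347 (2017).

## Supplementary Information

### 1. Proof of Lemma 1

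Let stop $i$ of $\mathcal P$ be at station $v_i$, with charging starting at time $a_i$. Let $Q_i$ be the energy charged at the first $i$ stops, so $Q_0=0$ and $Q_M=L$. Define $l_i$ by writing the arrival SoC at stop $i$ as $\alpha B+Q_{i-1}-l_i$, and put

$$r_i=\max\{Q_i,\ l_i+1\}.$$

The difference $l_{i+1}-l_i$ is the drop in SoC between stops $i$ and $i+1$. It is at least that leg's consumption, which is nonnegative by (A3). Hence $l_i$ and $r_i$ are nondecreasing. Feasibility gives $l_i\le Q_{i-1}$, so $(Q_i)$ is a split. For $x\in I_i$, the level $\alpha B+x-l_i$ lies in $[\alpha B,B]$.

Let $G(s)=\Phi^{-1}(\alpha B+s)$. By (A1), $G$ is convex and is affine for $s\le1$. Extend it affinely to all $s\le1$. For $x\le r_i$, define

$$\tau_i(x)=a_i+G(x-l_i)-G(Q_{i-1}-l_i).$$

Set $p_i(x)=\pi_{v_i}(\tau_i(x))$ on $I_i$. The slope of $G$ is at most $1/P_{\min}$, which completes (i). The plan $\mathcal P$ charges each $x\in[Q_{i-1},Q_i]$ at time $\tau_i(x)$, which gives (ii).

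Let $D_i$ be the driving time from stop $i$ to stop $i+1$. We claim that

$$\tau_{i+1}(x)-\tau_i(x)\ge D_i+w\qquad\text{for all }x\le r_i. \tag{6}$$

At $x=Q_i$, this holds because $\mathcal P$ is feasible. Up to a constant, the left side equals $G(x-l_{i+1})-G(x-l_i)$. Since $G$ is convex and $l_{i+1}\ge l_i$, this function is nonincreasing, so (6) holds for $x\le Q_i$. The function is also constant for $x\le l_i+1$, which covers the remaining case $Q_i<x\le l_i+1$.

Given a split, drive as in $\mathcal P$ and stop only at the active stops. At active stop $i$, charge from SoC $\alpha B+X_{i-1}-l_i$ to $\alpha B+X_i-l_i$ during the time interval $[\tau_i(X_{i-1}),\tau_i(X_i)]$. This follows the curve $\Phi$, and the footprint equals the cost of the split. The drop in SoC on each merged leg is the sum of the drops on its constituent legs in $\mathcal P$. Thus the SoC constraints hold and the final SoC is unchanged.

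It remains to check the timing. Let $i<i'$ be consecutive active stops, and let $x=X_i$. Then $x\le r_i\le\dots\le r_{i'}$. Summing (6) shows that $\tau_{i'}(x)-\tau_i(x)$ is at least the driving time between them plus $w$. Any surplus is spent waiting, as (A2) allows.

For the first active stop $i$, summing (6) at $x=0$ gives $\tau_i(0)\ge a_1+D_1+\dots+D_{i-1}$. The truck is therefore ready to charge in time. For the last active stop $i$, summing at $x=L$ gives $\tau_i(L)+D_i+\dots+D_{M-1}\le\tau_M(L)$. The right side is the time at which $\mathcal P$ leaves its last stop, so the truck arrives no later than in $\mathcal P$. ∎

### 2. Proofs of Lemmas 2 and 3

*Lemma 2.* If $X_i<r_i$ at a rise, increasing $X_i$ slightly gives a split, which is cheaper by continuity of the prices. If $X_i>l_{i+1}$ at a fall, decreasing $X_i$ slightly does the same. ∎

*Lemma 3.* Fix a block $[x_0,x_1]$. Since $l_i$ is nondecreasing, its early part precedes its late part.

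The stops of the early part have $l_i\le x_0$, so by Lemma 2 this part contains no fall. The stops of the late part have $r_i\ge l_i+1>x_0+1\ge x_1$, so this part contains no rise. Within a session, $\ln(p+z)$ is $\gamma$-Lipschitz, because $z\ge0$. Hence $h$ is nondecreasing on each part, and $H$ is nondecreasing with values in $[0,S]$.

The integer $\lfloor(H-\theta)/y\rfloor$ therefore changes at most $\lceil S/y\rceil$ times. There are at most $2n$ parts, which gives the bound on the number of cells.

Consider a cell with endpoints $c_0<c_1$, given to stop $i$. In an early part, $l_i\le x_0\le c_0$ and $r_i\ge X_i\ge c_1$. In a late part, $l_i\le X_{i-1}\le c_0$ and $r_i\ge x_1\ge c_1$. In both cases, the cell lies in $I_i$. Each cell goes to a stop that already served some of it, so the order of the stops is preserved. The result is a split.

For $x$ inside a cell of an early part,

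$$\begin{aligned}\ln(p_i(x)+z)&\le\ln(p(c_1-)+z)+\gamma(c_1-x)\\&=\ln(p(x)+z)+H(c_1-)-H(x).\end{aligned}$$

The last difference is at most the distance $U(x)$ from $H(x)$ to the next point of $\theta+y\mathbb Z$ strictly above it.

For $x$ inside a cell of a late part,

$$\begin{aligned}\ln(p_i(x)+z)&\le\ln(p(c_0+)+z)+\gamma(x-c_0)\\&=\ln(p(x)+z)+H(x)-H(c_0+).\end{aligned}$$

Here the last difference is at most the distance $U(x)$ from $H(x)$ to the nearest point of $\theta+y\mathbb Z$ at or below it.

In both cases, the price at $x$ increases by at most $(e^{U(x)}-1)(p(x)+z)$. For fixed $x$, the variable $U(x)$ is uniform on $[0,y]$, so $\mathbb E\,e^{U(x)}=\Psi(y)$. Integrate over the blocks, and choose a $\theta$ for which the increase is at most its mean. ∎

### 3. Proofs of Theorem 1 and Corollary 1

By Lemma 1, it suffices to find a split with few active stops and at most $\Psi(y)$ times the cheapest cost.

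*(a)* Divide $[0,L]$ into $\lceil L\rceil$ equal blocks, and take $z=0$. On a part of length $s$, the function $h$ increases by at most $\ln\rho+\gamma s$. Thus $S\le2\lceil L\rceil\ln\rho+\gamma L$, and Lemma 3 gives the claim.

*(b)* Now each $p_i$ is constant. We may assume that these constants are distinct. Otherwise, perturb them within $[1,\rho]$ and pass to a limit, using the compactness of the set of splits with at most a given number of active stops.

Every interior breakpoint of the cheapest split is then a rise or a fall. Call a session a *valley* if it starts at a fall and ends at a rise. By Lemma 2, a valley fills its whole window, so its length is at least 1.

Let $q$ be the number of valleys. The first session is not a valley, so $q<L$. Removing the valleys leaves $q+1$ intervals, which we call *hills*. Their total length is at most $L-q$. Inside a hill, all rises precede all falls, since otherwise the hill would contain a valley.

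Divide each hill of length $s$ into $\lceil s\rceil$ equal blocks. The number of blocks satisfies $n\le(L-q)+(q+1)=L+1$. Choose

$$z=\frac{q}{L-q},\qquad\text{so that}\qquad\ln\frac{\rho+z}{1+z}=\Lambda_q. \tag{7}$$

On each hill, $\ln(p+z)$ has total variation at most $2\Lambda_q$. Hence $S\le2(q+1)\Lambda_q\le2K$. After thinning, the number of active stops is at most

$$q+2n+\lceil S/y\rceil\le 2K/y+3L+3.$$

Finally, $z$ times the total length of the hills is at most $q$, and the valleys cost at least $q$. Therefore

$$\int_{\rm hills}(p+z)\le\int_{\rm hills}p+q\le\int_0^Lp .$$

By Lemma 3, the new cost is at most $\Psi(y)\int_0^Lp$. ∎

*Corollary 1.* Apply Theorem 1 to the intensities $\pi_v+\bar\pi$. Let $F$ and $F'$ be the true footprints of the old and new plans. Both plans charge the same energy, so the shift adds $F$ to each. Thus $F'+F\le(1+\varepsilon)\cdot2F$. ∎

### 4. Proof of Theorem 2

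**Single-road instances.** Take a one-way road, driven at a fixed speed, with positions in $[0,L+1]$ measured in energy consumed. Charging power is constant, the usable battery holds one load, and the truck starts full. A station at position $l+1$ has window $[l,l+1]$. Every split for these windows gives a plan, feasible if the deadline is loose enough. Indeed, at that station the usable SoC equals $x-l$ when a total of $x$ has been charged.

Conversely, take any feasible plan and let usable energy leave the battery in first-in, first-out order. Energy loaded at some position is gone one unit of road later, and the initial energy is gone by position 1. So, for almost every $x\in[0,L]$, the energy consumed at position $x+1$ was charged at a station whose window contains $x$. For time-invariant intensities, this gives

$$\text{footprint}\ \ge\ \int_0^L\min\{\pi_v:\ v\text{ is used and its window contains }x\}\,dx. \tag{8}$$

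*(a)* Let $q$ attain the maximum in (2), and define $z$ by (7). Divide $[0,L]$ into $q+1$ equal hills separated by $q$ valleys of length 1. The midpoint of a hill is its *summit*. It divides the hill into two *flanks* of length $f=(L-q)/(2q+2)$.

Give each valley one station of intensity 1, whose window is that valley. For a distance $\xi\in[0,f]$ from a summit, define

$$\mu(\xi)=\frac{A}{\xi+d}-z,\qquad d=\frac{f}{e^{\Lambda_q}-1},\qquad A=(\rho+z)d .$$

The function $\mu$ decreases from $\mu(0)=\rho$ to $\mu(f)=1$.

Fix an integer $\nu\ge f$. On each flank and for each $\xi\in\{0,f/\nu,\dots,(\nu-1)f/\nu\}$, place a station of intensity $\mu(\xi)$. Its window starts at distance $\xi$ from the summit and extends one unit away from the summit. This window neither crosses the summit nor passes beyond an adjacent valley. Hence the interior of a flank meets only the windows of its own stations.

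Let $\mathcal P$ use every station, with each flank station supplying the step of length $f/\nu$ at the summit end of its window. Choose the deadline so that $\mathcal P$ is feasible. As $\nu\to\infty$, its footprint tends to

$$q+2(q+1)\int_0^f\mu=q+2AK-z(L-q)=2AK .$$

Now take any feasible plan with at most $N$ stops. Since $L>0$, we have $N\ge1$. On one flank, suppose it uses the stations at $\xi_1<\dots<\xi_m$, and put $\xi_{m+1}=f$. Covering the flank forces $\xi_1=0$. Between $\xi_i$ and $\xi_{i+1}$, the minimum in (8) is at least $\mu(\xi_i)$. The flank therefore contributes at least

$$\sum_{i=1}^m\mu(\xi_i)(\xi_{i+1}-\xi_i)=A\sum_{i=1}^m(e^{t_i}-1)-zf,\qquad t_i=\ln\frac{\xi_{i+1}+d}{\xi_i+d}.$$

The $t_i$ of one flank sum to $\Lambda_q$. Over all flanks, there are at most $N$ such numbers, and they sum to $2K$. Pad them with zeros to obtain exactly $N$. The valleys contribute at least $q$, which cancels the terms $-zf$. By convexity, the footprint is at least

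$$AN\big(e^{2K/N}-1\big)=2AK\,\Psi(2K/N).$$

If $N<2K/y$, then $\Psi(2K/N)>1+\varepsilon$. For large $\nu$, no feasible plan with at most $N$ stops is then within a factor $1+\varepsilon$ of $\mathcal P$. These instances satisfy (A4) for every $\gamma\ge0$.

*(b)* Let $\gamma>0$. Take $w=0$, charging power $P$, and $\kappa=\gamma P$. Set the deadline to the total driving time plus $L/P$. Every feasible plan then charges exactly $L$, never waits, and wastes no energy.

Fix an integer $\nu\ge L$, and place stations with windows $[l,l+1]$ for $l\in\{0,L/\nu,\dots,(\nu-1)L/\nu\}$. Let $T_l$ be the driving time to station $l$, and give that station the intensity

$$\pi_l(t)=\min\big\{\rho,\ \exp(\kappa\,|t-T_l-l/P|)\big\}.$$

If station $l$ supplies $x$, then $x\ge l$ and the time is $T_l+x/P$. The intensity is thus $\min\{\rho,e^{\gamma(x-l)}\}$. A session of length $s$ consequently costs at least

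$$W(s)=\int_0^s\min\{\rho,e^{\gamma\xi}\}\,d\xi .$$

The function $W$ is convex with $W(0)=0$, so a plan with at most $N$ stops costs at least $NW(L/N)$. The plan that charges $L/\nu$ at every station costs $\nu W(L/\nu)$, which tends to $L$ as $\nu\to\infty$.

The ratio $W(s)/s$ is strictly increasing. At $s=y/\gamma$ it equals $\Psi(y)$, because $y\le\ln\rho$. If $N<\gamma L/y$, it follows that $NW(L/N)>(1+\varepsilon)L$. Taking $\nu$ large proves the claim. ∎

### 5. Proof of Corollary 2

Inequalities (3) and (5) combine Theorems 1 and 2.

Putting $u=1-q/L$ in (4) gives $q\Lambda_q\le LC(\rho)$. Since $\Lambda_q\le\ln\rho$, we obtain $K\le LC(\rho)+\ln\rho$. Conversely, let $u\in(0,1)$ attain the maximum in (4), and take $q=\lfloor(1-u)L\rfloor$. Then $q+1>(1-u)L$ and $1-q/L\ge u$, so $K\ge LC(\rho)$.

Taking $u=\frac12$ gives $C(\rho)\ge\frac12\ln\frac{1+\rho}{2}\ge\frac14\ln\rho$. From $1+y/2\le\Psi(y)\le e^y$ and $\varepsilon\le1$, we get $\varepsilon\ln2\le y\le2\varepsilon$. In particular, $y\le\ln\rho$. For $L\ge1$, both sides of (5) are therefore within absolute constant factors of $L(\ln\rho+\gamma)/\varepsilon$. ∎

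### 6. Proof of Theorem 3

Write $g=\rho^{1/j}$.

*(a)* Apply Lemma 1. Sort the stops into $j$ classes by dividing $[1,\rho]$ at the powers of $g$. Prices within a class differ by a factor of at most $g$.

Divide $[0,L]$ into $\lceil L\rceil$ equal blocks. A window has length at least 1, so if it meets a block, it contains one of the block's endpoints. For each block and class, keep a window covering the longest initial segment of the block and one covering the longest final segment, where these exist. At most $2j\lceil L\rceil$ windows are kept. Every $x$ remains covered by a window of the class that originally supplied it.

Give each $x$ to the cheapest kept window containing it, breaking ties by index. This raises the price by a factor of at most $g$. The assignment also preserves order. Suppose that $x<x'$ went to stops $i>i'$, respectively. Then $l_{i'}\le l_i\le x<x'\le r_{i'}\le r_i$, so both windows contain both points, contradicting the selection rule. We thus have a split, and Lemma 1 gives the plan.

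*(b)* Choose $\delta\in(0,1]$ so small that $R=1+2(j+1)\delta$ satisfies $kR<2j+2$. As in the proof of Theorem 2(a), use $q+1$ hills separated by $q$ unit valleys, each valley with its own station of intensity 1.

Each flank now consists of $j+1$ steps. Going outward from the summit, they have intensities $g^i$ and lengths $\delta g^{-i}$, for $i=j,\dots,0$. Each step has its own station, whose window starts at the summit end of the step and extends one unit outward.

Let $\mathcal P$ supply each step and each valley from its own station, and choose the deadline so that $\mathcal P$ is feasible. Both $L$ and the footprint of $\mathcal P$ are at most $(q+1)R$. Also $L\ge q$, so $L$ can be arbitrarily large.

There are $(2j+2)(q+1)$ flank stations. A plan with at most $kL$ stops omits at least $(2j+2-kR)(q+1)$ of them. The minimum in (8) is almost everywhere at least the intensity paid by $\mathcal P$. On the step of an omitted station, only stations of the same flank nearer the summit are available, so the minimum is larger by a factor of at least $g$. Each omission thus adds at least $\delta(g-1)$ to the footprint. The claim follows with $c=(2j+2-kR)\delta/R$. ∎
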